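# Explaining Sparse Planted Matrix Factorization with the Fewest Triples

Claude

*Autonomous unpublished manuscript*

## Abstract

A link prediction is usually explained by showing a few training triples. Much work asks how to find such triples quickly. We ask how many are needed before they support the prediction on their own.

We study knowledge bases generated by a factorization model with $N$ entities, constant average degree, known relation embeddings, and a bounded, symmetric link function. The *evidence* of a set of triples is the prediction of the Bayesian model retrained on that set alone. One number $q$, computed from the relation embeddings and frequencies, governs it. For $q>2$ and $\kappa<1/(q-1)$, with high probability every set of at most $N^\kappa$ training triples has evidence at most $N^{\kappa-(1+\kappa)/q+o(1)}$, which tends to zero. For a nondegenerate test relation, with probability bounded away from zero, this exponent is attained and $N^{1/(q-1)+\varepsilon}$ triples give constant evidence. Under a further regularity condition this holds for almost all connected pairs of entities. In a rank-one rating model above its detection threshold, two breadth-first searches find an explanation with the optimal size exponent that matches the model's confidence. They also find one for the opposite prediction.

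## 1 Introduction

Tracing a prediction back to training examples helps users decide whether to trust it and helps developers find faulty data. For knowledge base embedding models the examples are triples, and a set of them can be drawn as a graph. Lawrence, Sztyler, and Niepert (2021) introduced gradient rollback (GR) to find such sets efficiently. They test a set by deleting it and retraining, and they display a few selected triples as the reason for a prediction. Deletion shows that the triples are needed. A reader also expects them to support the prediction. Whether any small set does so is a property of the data, which better influence estimates cannot change.

We study this question for sparse knowledge bases drawn from a factorization model. The average degree is constant, the relation embeddings are known, and the link function is bounded and symmetric in the sense of Section 2. This covers DistMult, ComplEx, and RESCAL in any fixed dimension with a sigmoid link and a bounded, sign-symmetric prior. It also covers softmax versions of DistMult and ComplEx with unit-modulus entity coordinates. Training means computing the posterior over entity embeddings.

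We answer two questions. First, we bound the evidence of all small sets of training triples at once. The bound depends on a *critical order* $q$ of the relations. When $q>2$, every set of $N^{1/(q-1)-\varepsilon}$ triples has vanishing evidence with high probability. When $q\le 2$, the same holds up to size $N^{1-\varepsilon}$. This applies to every explanation method, including one that knows the true embeddings. Second, for $q>2$ and a nondegenerate test relation, we construct explanations that attain the exponent of the bound at every polynomial size. They exist with probability bounded away from zero and, in regular models, for almost all connected pairs.

For a rank-one rating model we determine the size exponent needed to reproduce the model's full confidence. Suppose, for instance, that entities have 16 ratings on average and each rating is correct with probability $3/4$. The full data then allow nontrivial prediction, but explaining a nontrivial prediction takes $N^{1/3+o(1)}$ ratings. Equally many true ratings support the opposite answer just as strongly.

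## 2 Planted Matrix Factorization

There are $N$ entities and a fixed finite set $\mathcal R$ of relation types. The entity embeddings $x_v$ are independent with law $\mu$. Each relation has an intensity $d_r>0$ and a link function $K_r$ with values in $[K_{\min},K_{\max}]$, where $0<K_{\min}<1<K_{\max}$. Given the embeddings, each triple $(u,r,v)$ with $u\ne v$ belongs to the training set $\mathcal D$ independently with probability
$$\frac{d_r}{N}K_r(x_u,x_v).$$
Only $N$ grows. "With high probability" (w.h.p.) means with probability tending to one. We call $W_r=K_r-1$ the centered score.

**Assumption (symmetry).** A compact group acts measurably on the embedding space and preserves $\mu$. For all $r,x,y$ we have $W_r(gx,gy)=W_r(x,y)$, and the average of $W_r(gx,y)$ over group elements $g$ is zero.

We make this assumption throughout. It implies that $W_r$ has mean zero in each argument.

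**Example 1 (sigmoid).** Let $\phi(x,r,y)$ be bilinear in $x$ and $y$, and let $K_r=2\,\mathrm{sigmoid}(\phi)$. If $\mu$ has bounded support and is invariant under $x\mapsto-x$, the assumption holds for the group $\{\pm1\}$.

**Example 2 (softmax).** Let $K_r$ be $\exp(\phi)$ divided by its mean over $y$. The assumption holds for DistMult with $\mu$ uniform on $\{\pm1\}^h$ and for ComplEx with $\mu$ uniform on the complex torus. The group acts by coordinatewise multiplication.

**Example 3 (ratings).** Let $\mu$ be uniform on $\{\pm1\}$ and let $0<\rho<1$. There are two relations, each of intensity $d/4$, with $K_{\rm like}=1+\rho xy$ and $K_{\rm dislike}=1-\rho xy$.

We view $\mathcal D$ as a multigraph. A triple can be traversed in either direction, so a *letter* is a relation or its formal inverse, with $d_{r^{-1}}=d_r$ and $W_{r^{-1}}(x,y)=W_r(y,x)$. The sum $d$ of $d_r$ over all letters is the limiting average degree.

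Each $W_r$ is a Hilbert–Schmidt operator on $L^2(\mu)$. For a word $w=r_1\cdots r_\ell$ put $W_w=W_{r_1}\cdots W_{r_\ell}$ and $d_w=d_{r_1}\cdots d_{r_\ell}$. We write $\|\cdot\|$ for the operator norm. Schur's test, applied to $K_r-K_{\min}$, gives $\|W_r\|\le\omega:=1-K_{\min}$.

**Definition 1.** The *critical order* is
$$q=\inf\Big\{p>0:\ \sum_w d_w\|W_w\|^p<\infty\Big\}.$$

It is finite because $\omega<1$. In Example 3, $q=\log d/\log(1/\rho)$, and $q>2$ is the Kesten–Stigum condition $d\rho^2>1$.

## 3 Sufficient Explanations for Matrix Factorization

Fix a test triple $t=(a,r_0,b)$ with $a\neq b$. The model's prediction is
$$f(\mathcal D)=\mathbb E[W_{r_0}(x_a,x_b)\mid\mathcal D].$$
The value zero is the prediction made without data.

**Definition 2.** The *evidence* of a fixed set of triples $\mathcal S$ is
$$\mathrm{ev}(\mathcal S)=\mathbb E[W_{r_0}(x_a,x_b)\mid\mathcal S\subseteq\mathcal D].$$
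A set $\mathcal S\subseteq\mathcal D$ is a *$\delta$-sufficient explanation* if $\operatorname{sign}(f(\mathcal D))\,\mathrm{ev}(\mathcal S)\ge|f(\mathcal D)|-\delta$.

Let $Z(\mathcal S)=\mathbb E\prod_{(u,r,v)\in\mathcal S}K_r(x_u,x_v)$. For $t\notin\mathcal S$,
$$1+\mathrm{ev}(\mathcal S)=\frac{Z(\mathcal S\cup\{t\})}{Z(\mathcal S)}=\frac{\Pr(t\in\mathcal D\mid\mathcal S\subseteq\mathcal D)}{\Pr(t\in\mathcal D)}.\tag{1}$$

Evidence has three interpretations. It is the posterior prediction after retraining on $\mathcal S$ with loss $-\log K_r$. It equals $\mathbb E[f(\mathcal D)\mid\mathcal S\subseteq\mathcal D]$, the average prediction over knowledge bases that contain $\mathcal S$. By (1), it also measures the lift of the ground rule $\mathcal S\Rightarrow t$, which does not depend on any training algorithm. In each case it measures what the triples say, and ignores how they were selected.

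Two questions determine how small an explanation can be:

1. How much evidence can $N^\kappa$ training triples carry?
2. Which sets attain this limit?

All proofs are in the appendix.

### 3.1 Evidence of Small Explanations

> *With high probability, every set of at most $N^{\theta-\varepsilon}$ training triples has vanishing evidence, where $\theta=1/(\max\{q,2\}-1)$.*

The relation operators need not commute, so the signal along a path is not a product of edge weights. We replace it by a cost that is additive up to a constant.

**Lemma 1.** *Let $p>q$. There are a function $\mathsf c\ge0$ on words and constants $C,\eta>0$ such that*

1. *$\mathsf c(w^{-1})=\mathsf c(w)$ and $0\le\mathsf c(ww')-\mathsf c(w)-\mathsf c(w')\le C$;*
2. *$\mathsf c(w)\le C|w|$ and $|w|\le C(\mathsf c(w)+1)$;*
3. *$\sup_{x,y}|W_w(x,y)|\le Ce^{-\mathsf c(w)/p}$ for nonempty $w$;*
4. *$\sum_w d_w(1+\eta)^{|w|}e^{-\mathsf c(w)}<\infty$.*

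The cost of a walk is the cost of its word. Paths interact where they meet, so we must control more complicated subgraphs as well.

**Definition 3.** A *polymer* is a nonempty connected set of triples without a bridge. Given a vertex $v$ of a polymer $A$, cut $A$ at $v$ and at all vertices of degree at least three. The resulting walks are its *strands*, and $\mathsf c_v(A)$ is their total cost.

**Lemma 2.** *Let $0<\kappa<1$ and $\gamma>\kappa/(1+\kappa)$. W.h.p., for every $\mathcal S\subseteq\mathcal D$ with $|\mathcal S|\le N^\kappa$, every vertex $v$, and every $L\ge0$, at most $(\log N)^Ce^{\gamma L}$ polymers $A\subseteq\mathcal S\cup\{t\}$ contain $v$ and have $\mathsf c_v(A)\le L$.*

This count lets us expand (1) over polymers, uniformly over all choices of $\mathcal S$.

**Theorem 1.** *Let $p>\max\{q,1\}$ and $0<\kappa<\min\{1,1/(p-1)\}$. W.h.p., every $\mathcal S\subseteq\mathcal D$ with $|\mathcal S|\le N^\kappa$ satisfies*
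$$|\mathrm{ev}(\mathcal S)|\le N^{\kappa-(1+\kappa)/p}.$$

The theorem also holds for a held-out true triple, since conditioning on its presence tilts the embeddings by a bounded factor. In particular, for $q>1$, the top $N^{o(1)}$ triples of GR or of any other ranking have evidence at most $N^{-1/q+o(1)}$.

A deletion test cannot detect this. Removing the few triples that contain $a$ sends the retrained prediction to exactly zero, although these triples have vanishing evidence.

### 3.2 Explanations of Optimal Size

> *In regular models with $q>2$, the best explanation of size $N^\kappa$ for a typical connected pair has evidence $N^{\min\{0,\ \kappa-(1+\kappa)/q\}+o(1)}$.*

Some nondegeneracy is needed, since a test relation with $W_{r_0}=0$ admits no evidence. Let $\mathcal H$ be the closed span of the ranges of $W_r$ over all letters $r$.

**Definition 4.** The test relation is *nondegenerate* if $W_{r_0}$ is injective on $\mathcal H$. The model is *regular* if $W_r$ is injective on $\mathcal H$ for every letter $r$, and $\mathcal H$ is an orthogonal sum of finite-dimensional subspaces invariant under all $W_r$.

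The construction grows one tree from $a$ and one from $b$, and joins their leaves. The trees follow words whose signals add without cancellation.

**Lemma 3.** *Let $0<p<q$ and $0<\varepsilon<1/2$. There is a set $\mathcal W$ of words of equal length such that $M=\sum_{w\in\mathcal W}d_wW_w$ is positive semidefinite and the numbers $\Delta=\sum_{w\in\mathcal W}d_w$, $\lambda=\|M\|$, and $\varrho=\lambda/\Delta$ satisfy*
$$\varrho<1,\qquad\Delta\varrho^p\ge1,\qquad\|W_w\|\le\varrho^{1-\varepsilon}\quad(w\in\mathcal W).$$

**Theorem 2.** *Let $2<p<q$ and $\kappa>0$, and let the test relation be nondegenerate. There is $c>0$ such that, for all large $N$, with probability at least $c$ some $\mathcal S\subseteq\mathcal D$ satisfies*
$$|\mathcal S|\le N^\kappa\qquad\text{and}\qquad\mathrm{ev}(\mathcal S)\ge\min\{c,\ N^{\kappa-(1+\kappa)/p}\}.$$
*If the model is regular and $\delta>0$, then $c$ can be chosen so that, for all large $N$, the probability that $a$ and $b$ are connected but no such $\mathcal S$ exists is at most $\delta$.*

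If $a$ and $b$ are not connected, every subset of $\mathcal D$ has evidence zero. Letting $p$ tend to $q$ in Theorems 1 and 2 gives the statement at the start of this subsection. The evidence is bounded below by a constant as soon as $\kappa>1/(q-1)$.

In the rating model, the same size exponent suffices for the whole prediction.

**Theorem 3.** *In Example 3, let $d\rho^2>1$, $r_0=\mathrm{like}$, and $\theta=\log(1/\rho)/\log(d\rho)$. For all $\varepsilon,\delta>0$, breadth-first searches from $a$ and $b$ yield sets $\mathcal S_+,\mathcal S_-\subseteq\mathcal D$ such that w.h.p.*
$$|\mathcal S_\pm|\le N^{\theta+\varepsilon},\qquad\mathrm{ev}(\mathcal S_+)\ge|f(\mathcal D)|-\delta,\qquad\mathrm{ev}(\mathcal S_-)\le-|f(\mathcal D)|+\delta.$$
*Consequently, w.h.p., if $|f(\mathcal D)|>2\delta$, the smallest $\delta$-sufficient explanation has size between $N^{\theta-\varepsilon}$ and $N^{\theta+\varepsilon}$.*

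## 4 Related Work

Influence functions (Koh and Liang 2017), Criage (Pezeshkpour, Tian, and Singh 2019), and GR estimate the effect of deleting data. Later work treats this problem distributionally (Mlodozeniec et al. 2025) or obtains vanishing error under a stability assumption (Gunn 2026). Kelpie (Rossi et al. 2022) and GNNExplainer (Ying et al. 2019) search for small explanatory sets of facts or edges. These works evaluate or find explanations. Our results determine how large a sufficient one must be.

Our notion of evidence follows keep-and-retrain evaluation (Hooker et al. 2019), anchors (Ribeiro, Singh, and Guestrin 2018), and probabilistically relevant sets (Wäldchen et al. 2021). Wäldchen et al. prove worst-case hardness results for such sets. Blanc, Lange, and Tan (2021) find succinct explanations efficiently when certificate complexity is small. We know of no published sharp size exponent for sufficient explanations of link predictions.

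Our model is a labeled block model in the sense of Heimlicher, Lelarge, and Massoulié (2012). Sums over long paths underlie optimal detection in such models (Bordenave, Lelarge, and Massoulié 2015; Mossel, Neeman, and Sly 2018). Example 3 is essentially the censored block model, where nontrivial prediction is possible for $d\rho^2>1$ (Saade et al. 2015; Stephan and Massoulié 2020). Information-percolation bounds (Polyanskiy and Wu 2020; Abbe and Boix-Adserà 2020) average over the labels of a given graph, whereas an explainer chooses its subgraph after seeing the labels. Query lower bounds (Basu et al. 2026) count what an algorithm reads, whereas we count what it shows.

Several tools are classical. We use polymer expansions (Gruber and Kunz 1971) with an induction in the style of Dobrushin (1996), the tangle-free property as in Bordenave et al., and the martingale of Kesten and Stigum (1966). The closest published relatives of our walk count are spectral bounds for small subgraphs of expanders (Kahale 1995; Hsieh et al. 2024). Lemma 7 is in the spirit of Pemantle and Steif (1999) and Pemantle and Peres (2010).

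## 5 Worked Examples

**Softmax models.** For DistMult in Example 2, $K_r=\prod_k(1+\tanh(r_k)x_ky_k)$, where $r_k$ is the $k$-th coordinate of the relation embedding. Products of coordinates diagonalize all $W_r$, and the norm of a word is attained on a single coordinate. Hence
$$q=\inf\Big\{p>0:\ 2\sum_{r\in\mathcal R}d_r|\tanh r_k|^p<1\ \text{ for all }k\Big\}.$$
For ComplEx, Fourier series give the same formula with $|\tanh r_k|$ replaced by the Bessel ratio $I_1(|r_k|)/I_0(|r_k|)$. Both models are regular when no $r_k$ is zero.

**Sigmoid models.** In Example 1, suppose that $\mu$ has a density and the bilinear form of $r_0$ is invertible. Then the test relation is nondegenerate. Indeed, every $\psi\in\mathcal H$ is odd and $W_{r_0}\psi$ is real analytic. If $W_{r_0}\psi=0$, its Taylor coefficients show that all odd moments of $\psi\,d\mu$ vanish, so $\psi=0$.

**Ratings.** For $\rho=1/2$, Theorems 1 and 3 give these sizes.

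| Average degree | $q$ | Smallest sufficient explanation of a nontrivial prediction |
|---|---|---|
| 8 | 3 | $N^{1/2+o(1)}$ |
| 16 | 4 | $N^{1/3+o(1)}$ |
| 64 | 6 | $N^{1/5+o(1)}$ |

The exponent tends to one as $d$ decreases to the detection threshold $d=4$.

## 6 Conclusion

In sparse symmetric planted models, the support for a typical link prediction is spread over polynomially many triples. For regular models with $q>2$, we determined the exponent of the tradeoff between size and evidence. The results do not cover growing degrees, link functions without symmetry, or point estimates retrained on the explanation.

## Broader Impact

A short explanation can pass a deletion test while giving its reader almost no reason to believe the prediction. Theorem 3 shows a second risk: true facts, chosen selectively, can support either answer. An audit should therefore ask how an explanation was selected.

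## Appendix: Definitions, Lemmas, and Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $N$ or $\mathcal S$, and $N$ is always large. A *step* is a triple with a direction of traversal. A walk is *non-backtracking* if no step is followed by its reverse.

Let $w^\circ$ be $w$ without its first and last letters. By Cauchy–Schwarz, $\sup|W_w|\le C\|W_{w^\circ}\|$ for $|w|\ge2$. Deleting a pendant edge does not change $Z$, so $Z=1$ on forests.

The sums $\Phi_\ell(p)=\sum_{|w|=\ell}d_w\|W_w\|^p$ are submultiplicative. Hence $\Phi(p):=\lim_\ell\Phi_\ell(p)^{1/\ell}=\inf_\ell\Phi_\ell(p)^{1/\ell}$, and the series in Definition 1 converges exactly when $\Phi(p)<1$. Since $\Phi(p+\delta)\le\omega^\delta\Phi(p)$, we have $\Phi(p)<1$ for $p>q$ and $\Phi(p)>1$ for $p<q$.

### A.1 Proof of Theorem 1

**Proof of Lemma 1.** Choose $\ell\ge2$ with $\Phi_\ell(p)<1$. For words $z$ of length $\ell$ put $n_z=\max\{\|W_z\|,\varepsilon\}$, where $0<\varepsilon\le\omega^\ell$ is so small that $\zeta=\sum_zd_zn_z^p<1$. Define
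$$\mathsf c(w)=-\frac p\ell\sum_z\log n_z,$$
summing over all windows $z$ of $\ell$ consecutive letters of $w$. Each window contributes an amount between two positive constants, and fewer than $\ell$ windows straddle a junction. This proves items 1 and 2.

Sort the windows by starting position modulo $\ell$. Those in one class are disjoint, so the product of their $n_z$ bounds $\|W_w\|$. The geometric mean over classes gives $\|W_w\|\le e^{-\mathsf c(w)/p}$. Applying this to $w^\circ$ proves item 3. Hölder's inequality over the same classes gives $\sum_{|w|=n}d_we^{-\mathsf c(w)}\le C\zeta^{n/\ell}$, which proves item 4. ∎

**Definition 5.** An *ear system* $H$ starts with $k\ge1$ seed vertices and adds $m$ nonempty walks, called ears, one at a time. An ear starts at a vertex already present and uses distinct new edges. All its later vertices are new, except possibly the last. It is *closed* if its last vertex has occurred before, and *open* otherwise. Let $j$ be the number of closed ears, $V$ the number of vertices, and $\mathsf c(H)$ the total cost of the ears. Systems with the same seeds and the same set of ears are identified.

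A system can *absorb* any non-backtracking walk that starts at one of its vertices. Follow the walk, begin an ear at an unused edge, and end the ear at the first vertex already present or at the end of the walk. The new ears are disjoint subwalks, so their total cost is at most the cost of the walk. Only the last can be open, and none is open if the walk ends at a seed.

Let $\mathcal D^+=\mathcal D\cup\{t\}$. Put $\chi=1$ if $H$ uses $t$, and $\chi=0$ otherwise.

**Lemma 4.** *There is $C_0$ such that w.h.p.*
$$\sum_{H\subseteq\mathcal D^+}e^{-\mathsf c(H)}N^{\chi-k}(N/V)^jC_0^{-(k+m)}\le\log N.\tag{2}$$

*Proof.* List the seeds. Then go through the list, and at each vertex append the new vertices of all ears that start there. This orders the vertices and the ears. Given $k$ and the words $w_1,\dots,w_m$ of the ears in this order, $H$ is determined by:

- which ears are closed, with at most $2^m$ choices;
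- how many ears start at each position, with at most $\binom{V+m}m$ choices;
- the positions where closed ears end, with at most $V^j$ choices;
- the names of the vertices, with at most $N^V$ choices.

The system has $E=\sum_i|w_i|=V-k+j$ edges. Removing the last edge of each closed ear leaves a forest. So $H$ lies in $\mathcal D$ with probability at most $K_{\max}^jN^{-E}\prod_id_{w_i}$. If a specified edge is $t$, there are at most $N^{V-2}$ choices of names, and the bound on the probability of lying in $\mathcal D^+$ is larger by a factor $N/d_{r_0}$.

Without the factor $C_0^{-(k+m)}$, the expected contribution of $k,w_1,\dots,w_m$ is therefore at most
$$(2K_{\max})^m\Big(1+\frac E{d_{r_0}}\Big)\binom{k+E+m}m\prod_id_{w_i}e^{-\mathsf c(w_i)}.$$
The binomial coefficient is at most $\eta_1^{-m}(1+\eta_1)^{k+E+m}$ for every $\eta_1>0$. Take $(1+\eta_1)^2\le1+\eta$. By Lemma 1(4), the sum over all words is at most $C^{k+m}$. With $C_0=4C$ the left side of (2) has expectation at most one, and Markov's inequality applies. ∎

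W.h.p. we also have $t\notin\mathcal D$, and by Chernoff's bound all degrees in $\mathcal D^+$ are at most $\log N$. **The rest of this subsection is deterministic given these two facts and (2).** A single term of (2) gives
$$\mathsf c(H)\ge j\log(N/V)-k\log N-C(k+m)-\log\log N.\tag{3}$$

Fix a small $\sigma>0$ and put $\Lambda=\sigma\log N$. A *segment* is a non-backtracking walk with cost in $[\Lambda,\Lambda+C_1]$, where $C_1$ bounds the increase in cost from one additional letter.

**Lemma 5.** *For some $\sigma_0>0$, every connected subgraph of $\mathcal D^+$ with at most $\sigma_0\log N$ edges has at most one cycle. If $\sigma$ is small enough, any two vertices are joined by $O(\log N)$ segments, and at most $N^\sigma(\log N)^C$ segments start at any vertex.*

*Proof.* A connected graph with two cycles contains an ear system with $k=1$ and $m=j=2$. If it has $O(\log N)$ edges, its cost is at least $(1-o(1))\log N$ by (3). Lemma 1(2) gives the first claim.

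For small $\sigma$, a segment has at most $\frac15\sigma_0\log N$ edges. The union of all segments from a vertex $v$ then has at most one cycle. Otherwise two edges outside a breadth-first tree, together with their tree paths, would contradict the first claim. In a graph with at most one cycle, a non-backtracking walk is determined by its endpoints and its winding number. This proves the second claim.

Suppose the segments from $v$ have $B$ distinct endpoints, and fix one segment to each. Let $n=\lceil\log N\rceil$. For each of the $B^n$ sequences of endpoints, absorb the corresponding segments into the seed $v$. The result has at most $n+1$ ears, at most $V_0=O(\log^2N)$ vertices, and cost at most $n(\Lambda+C_1)$. Each system arises from at most $V_0^n$ sequences. By (2),
$$(B/V_0)^ne^{-n(\Lambda+C_1)}N^{-1}C_0^{-n-2}\le\log N.$$
Thus $B\le CV_0N^\sigma$, and the third claim follows from the second. ∎

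**Lemma 6.** *Let $0<\kappa<1$ and $\gamma>\kappa/(1+\kappa)$. For every $T\subseteq\mathcal D^+$ with $|T|\le2N^\kappa$ and every $L\ge0$, at most $N^Ce^{\gamma L}$ non-backtracking walks in $T$ have cost at most $L$.*

*Proof.* Choose $\sigma<(1-\kappa)/5$ small, and then $n$ large, so that
$$\frac{\kappa+\sigma}{1+\kappa-3\sigma}+\frac{2\kappa+\sigma}{n\sigma}<\gamma.\tag{4}$$
A *chain* is a non-backtracking walk divided into $n$ segments. Their endpoints are its checkpoints $0,\dots,n$. A walk of cost at most $L$ splits greedily into at most $L/(n\Lambda)$ chains and a remainder. By Lemma 5 and its proof, there are $N^{O(1)}$ possible remainders. It is therefore enough to show that $T$ has at most $N^{\gamma n\sigma}$ chains. Suppose this fails along a sequence of graphs with $N\to\infty$.

*Step 1: a regular family.* Classify each chain by the number of edges in each of its segments. Classify it further by the dyadic order of the number of chains sharing its $i$-th checkpoint, and of the number sharing its $i$-th segment, for every $i$. There are $(\log N)^{O(1)}$ classes. Keep the largest, and let $\zeta$ be the fraction of chains in it.

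Whenever an $i$-th checkpoint or $i$-th segment retains less than a fraction $\zeta/(4n+4)$ of its original chains, delete its remaining chains. Each of the $2n+1$ positions deletes at most a fraction $\zeta/(4n+4)$ of all chains, so half of the class survives.

Let $U_i$ and $F_i$ be the sets of surviving $i$-th checkpoints and segments. Up to polylogarithmic factors, all elements of one such set lie on equally many surviving chains. So, up to such factors, each vertex of $U_{i-1}$ starts $|F_i|/|U_{i-1}|$ segments of $F_i$, and each vertex of $U_i$ ends $|F_i|/|U_i|$ of them. Pass to a subsequence on which
$$\log_N|U_i|\to u_i,\qquad\log_N\frac{|F_i|}{|U_{i-1}|}\to\alpha_i,\qquad\log_N\frac{|F_i|}{|U_i|}\to\beta_i.$$
Then $0\le u_i\le\kappa$ and $u_i-u_{i-1}=\alpha_i-\beta_i$. Lemma 5 gives $0\le\alpha_i,\beta_i\le\sigma$. Counting chains forwards and backwards and averaging the exponents gives
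$$\gamma n\sigma\le\kappa+\tfrac12\sum_i(\alpha_i+\beta_i).\tag{5}$$
Call an index $i$ *active* if $\alpha_i+\beta_i>0$.

*Step 2: walks that split cannot merge soon.* Suppose that $i<l$, $\alpha_i>0$, $\beta_l>0$, and no index between $i$ and $l$ is active. We claim that
$$(l-i+3)\sigma\ge1-\kappa.\tag{6}$$
Here $u_i=u_{l-1}=:u$. Put $\delta=\min\{\alpha_i,\beta_l\}/2$. By Lemma 5, each vertex of $U_{i-1}$ is joined by $F_i$ to at least $N^{2\delta-o(1)}$ vertices of $U_i$. Likewise, each vertex of $U_l$ is joined by $F_l$ to that many vertices of $U_{l-1}$. Sampling $U_i\cup U_{l-1}$ with density $N^{-\delta}$ shows that some set of $k\le N^{u-\delta+o(1)}$ seeds meets each of these neighbor sets at least twice.

For $v\in U_i$, take segments $i,\dots,l$ of a surviving chain whose $i$-th checkpoint is $v$. Prepend the reverse of a different segment of $F_i$ that has the same start and ends at a seed. Append the reverse of a different segment of $F_l$ that has the same end and starts at a seed. Cancel backtracking at the two junctions. Segments in the same $F_i$ have equally many edges, so the cancellation stops before either segment is used up. We obtain a non-backtracking walk from seed to seed through $v$, of cost at most $(l-i+3)\Lambda+O(1)$.

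Absorb all these walks into the seeds. Every ear is closed, has $O(\log N)$ edges, and costs at most $(l-i+3)\Lambda+O(1)$. The system contains $U_i$, so $m\ge N^{u-o(1)}$ and $k=o(m)$. Divide (3) by $m$ and use $V\le4N^\kappa$. This gives (6).

*Step 3: summation.* Cut the sequence of active indices between consecutive members $i<l$ whenever $\alpha_i>0$ and $\beta_l>0$. Each resulting block consists of indices with $\alpha=0$, then at most one index with both values positive, then indices with $\beta=0$.

Let $y$ be the sum of $\alpha_i+\beta_i$ over a block. Since all $u_i$ lie in $[0,\kappa]$, we have $y\le2\kappa+2\sigma$. The block has at least $(y-\sigma)/\sigma$ indices. Unless it is the last block, (6) shows that at least $(1-\kappa-4\sigma)/\sigma$ inactive indices follow it. Since $y/(y+1-\kappa-5\sigma)$ increases with $y$,
$$\sum_i(\alpha_i+\beta_i)\le n\sigma\,\frac{2\kappa+2\sigma}{1+\kappa-3\sigma}+2\kappa+2\sigma.$$
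Together with (5), this contradicts (4). ∎

**Proof of Lemma 2.** Let $T=\mathcal S\cup\{t\}$. The $m$ strands of a polymer $A\subseteq T$ through $v$ form an ear system with seed $v$. All their endpoints other than $v$ have degree at least three, so $m\le3j$. By (3) and Lemma 1(2),
$$m\le C\Big(1+\frac{\mathsf c_v(A)}{\log N}\Big),\qquad|A|\le C(1+\mathsf c_v(A)).\tag{7}$$

Fix $\gamma_1$ strictly between $\kappa/(1+\kappa)$ and $\gamma$. For a step $e$, let $\psi(e)$ be the sum of $e^{-\gamma_1\mathsf c(P)}$ over all non-backtracking walks $P$ in $T$ that start with $e$. It is positive, and finite by Lemma 6. For such a walk $P$ and a step $e'$ that continues it without backtracking, put
$$\nu(P,e')=\frac{e^{-\gamma_1\mathsf c(P)}}{C_2|P|^2}\cdot\frac{\psi(e')}{\psi(e)}.$$
For fixed $e$ and fixed $|P|$, Lemma 1(1) gives $\sum_{P,e'}e^{-\gamma_1\mathsf c(P)}\psi(e')\le C\psi(e)$. For a large constant $C_2$, the sum of $\nu$ over all pairs with first step $e$ is therefore at most one.

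At each strand endpoint, arrange the outgoing steps of $A$ in a cyclic order. For a directed strand $P$, let $e'(P)$ be the successor of the first step of $P^{-1}$. All degrees in $A$ are at least two, so $e'(P)$ continues $P$ without backtracking. Multiply $\nu(P,e'(P))$ over both directions of all strands. Every outgoing step occurs once in a numerator and once in a denominator, so all factors $\psi$ cancel.

A connected bridgeless multigraph has a strongly connected orientation (Robbins 1939). Take such an orientation of the strands. Its reverse is also strongly connected, and by the cancellation one of the two satisfies
$$\prod_P\nu(P,e'(P))\ge e^{-\gamma_1\mathsf c_v(A)}\prod_P\frac1{C_2|P|^2}.\tag{8}$$

Describe this oriented polymer by exploring it from $v$. For each strand endpoint, in order of discovery, list its outgoing pairs $(P,e'(P))$. There are at most $2^m$ sequences of outdegrees. Given this sequence, the earlier pairs determine the starting vertex of the next pair, and $\nu$ sums to at most $\log N$ over pairs with a given starting vertex. So the right side of (8), summed over polymers with $m$ strands, is at most $(2\log N)^m$.

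Finally, $\prod_P|P|^2\le C_\delta^me^{\delta|A|}$ for every $\delta>0$. By (7), the number of polymers of cost at most $L$ is at most $(\log N)^Ce^{(\gamma_1+C\delta+o(1))L}$. Take $\delta$ small. ∎

**Proof of Theorem 1.** Since $p$ can be decreased slightly, it suffices to prove the bound with an additional factor $N^\varepsilon$ for every $\varepsilon>0$. The hypotheses allow us to fix
$$\frac\kappa{1+\kappa}<\gamma<\beta<\frac1p.$$

Put $z(A)=\mathbb E\prod_{(u,r,v)\in A}W_r(x_u,x_v)$, so that $Z(T)=\sum_{A\subseteq T}z(A)$. The function $z$ is multiplicative over connected components. If $A$ has a bridge, apply a random group element to all embeddings on one side of it. The symmetry assumption gives $z(A)=0$. Write $T-v$ for $T$ without its edges at $v$, and $T-A$ for $T$ without its edges at vertices of $A$. Then
$$Z(T)=Z(T-v)+\sum_{\text{polymers }A\subseteq T\text{ through }v}z(A)Z(T-A).\tag{9}$$
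Integrating out the interior vertices of the strands gives $|z(A)|\le C^me^{-\mathsf c_v(A)/p}$ by Lemma 1(3).

Call a polymer *small* if it has at most $\sqrt{\log N}$ edges. By Lemma 5, small polymers are cycles at mutual distance at least $\frac12\sigma_0\log N$. Any polymer $A$ therefore meets at most $1+C|A|/\log N$ of them. By (7), for a sufficiently small $\delta>0$,
$$|z(A)|\,e^{\delta|A|}K_{\min}^{-1-C|A|/\log N}\le Ce^{-\beta\mathsf c_v(A)}.\tag{10}$$

We claim that for all $T\subseteq\mathcal S\cup\{t\}$ and all $v$,
$$\frac{Z(T-v)}{Z(T)}\le\begin{cases}e^\delta/K_{\min}&\text{if }v\text{ lies on a small polymer contained in }T,\\e^\delta&\text{otherwise.}\end{cases}\tag{11}$$
We use induction on $|T|$ and may assume that $v$ is not isolated. In the first case, delete one edge of the small cycle at $v$. This multiplies $Z(T)$ by at most $1/K_{\min}$, leaves $T-v$ unchanged, and leads to the second case.

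In the second case, divide (9) by $Z(T-v)$. Bound $Z(T-A)/Z(T-v)$ by deleting the remaining vertices of $A$ one at a time and using the induction hypothesis. Each small cycle contributes $1/K_{\min}$ at most once, because deleting one of its vertices destroys it. By (10), the term of $A$ is at most $Ce^{-\beta\mathsf c_v(A)}$ in absolute value. No polymer in the sum is small, so each has cost at least $c\sqrt{\log N}$. By Lemma 2 the terms add up to at most $(\log N)^Ce^{-c\sqrt{\log N}}=o(1)$. This proves (11).

Now (1), (10), and (11) give
$$|\mathrm{ev}(\mathcal S)|=\Big|\sum_{A\ni t}z(A)\frac{Z(\mathcal S-A)}{Z(\mathcal S)}\Big|\le C\sum_{A\ni t}e^{-\beta\mathsf c_a(A)},$$
where $A$ ranges over polymers in $\mathcal S\cup\{t\}$. Let $n(L)$ count those of cost at most $L$, and put $L_*=\log N/(1-\gamma)$. Lemma 2 gives $n(L)\le(\log N)^Ce^{\gamma L}$.

For $L\le L_*+1$, each counted polymer gives an ear system with $k=\chi=1$, $j\ge1$, $m=O(1)$, and $V=O(\log N)$. So (2) gives $n(L)\le(\log N)^Ce^L/N$ in this range. Use this bound below $L_*$ and the previous one above it. Since $\gamma<\beta<1$,
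$$|\mathrm{ev}(\mathcal S)|\le(\log N)^CN^{(\gamma-\beta)/(1-\gamma)}.$$
As $\gamma\to\kappa/(1+\kappa)$ and $\beta\to1/p$, the exponent tends to $\kappa-(1+\kappa)/p$. ∎

### A.2 Proof of Theorem 2

**Proof of Lemma 3.** Write $\Phi_\ell=\Phi_\ell(p)$. Since $\Phi_\ell\ge\Phi(p)^\ell\to\infty$, there are arbitrarily large $\ell$ with $\Phi_\ell\ge\Phi_{\ell-2}$. Choose $\zeta>0$ with $(4\zeta)^pd^2\le1/2$. By compactness, some finite-rank orthogonal projection $P$ satisfies $\|(I-P)W_r\|\le\zeta$ for all letters. Hence
$$\|W_u-PW_uP\|\le2\zeta\|W_{u^\circ}\|.$$

Words of length $\ell$ with $\|W_u\|<4\zeta\|W_{u^\circ}\|$ contribute at most $\Phi_\ell/2$ to $\Phi_\ell$. Those with $\|W_u\|^p<d^{-\ell}$ contribute at most one. Every other word has $\|PW_uP\|\ge\|W_u\|/2$. In a fixed orthonormal basis of the range of $P$, it therefore has a matrix entry of absolute value at least $c\|W_u\|$, with $c$ independent of $\ell$.

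Sort these words by that entry's position, its sign, and the dyadic order of $\|W_u\|$. There are $O(\ell)$ classes. Some class $\mathcal U$, with norms in $[y,2y]$ and total intensity $D$, satisfies
$$Dy^p\ge c\,\Phi(p)^\ell/\ell,\qquad\|B\|\ge cyD,\qquad\text{where }B=\sum_{u\in\mathcal U}d_uW_u.$$
Take $\mathcal W=\{uv^{-1}:u,v\in\mathcal U\}$. Then $M=BB^*$, $\Delta=D^2$, $c^2y^2\le\varrho\le\omega^{2\ell}$, and $\|W_w\|\le4y^2$ on $\mathcal W$. All claims follow for large $\ell$. ∎

**Proof of Theorem 2.** Choose $p<p'<q$ and $0<\kappa'<\kappa$ with $\kappa'-(1+\kappa')/p'>\kappa-(1+\kappa)/p$. Take $\eta>0$ so small that the intensities $d'_r=(1-\eta)d_r$ still have critical order above $p'$. This is possible because the change multiplies $\Phi$ by $1-\eta$. Apply Lemma 3 to these intensities, with $p'$ and $\varepsilon=\min\{\kappa',1\}/3$. Then $\lambda\ge\Delta^{1-1/p'}>\sqrt\Delta>1$.

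Let $R$ be the largest integer with $\Delta^{2R}\le N^{1+\kappa'}$ and $\lambda^{2R}\le N$. One of these inequalities is tight up to a constant. It follows that
$$\Delta^R\le N^{1-c},\qquad\frac{\lambda^{2R}}N\ge c\min\{1,N^{\kappa'-(1+\kappa')/p'}\},\qquad\varrho^{-4\varepsilon R}=o\Big(\frac{\Delta^{2R}}N\Big).\tag{12}$$
For the last statement, use $\varrho^{-4\varepsilon R}\le N^{2\varepsilon}$ if the first inequality is tight. If the second is tight, $\Delta^{2R}/N$ has the order of $\varrho^{-2R}$.

*Step 1: limit operators.* Let $\mathbf T_a,\mathbf T_b$ be independent trees rooted at $a,b$, in which each vertex has an independent $\mathrm{Poisson}(d'_r)$ number of children for each letter $r$. Write $W_{v\to i}$ for the operator of the path from $v$ to a descendant $i$. Let $Y_v^{(n)}$ be the sum of $W_{v\to i}$ over descendants whose word lies in $\mathcal W^n$.

We have $Y_v^{(n+1)}=Y_v^{(n)}M+\Xi_n$, where $\Xi_n=\sum_iW_{v\to i}(Y_i^{(1)}-M)$. The summands are conditionally independent and centered, so $\mathbb E\|\Xi_n\|_{\rm HS}^2\le C\Delta^n$. Let $\Pi$ project onto the top eigenspace of $M$. Since $(M/\lambda)^n\to\Pi$ and $\sqrt\Delta<\lambda$,
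$$\lambda^{-n}Y_v^{(n)}\longrightarrow\hat Y_v:=\Big(I+\sum_{k\ge0}\lambda^{-k-1}\Xi_k\Big)\Pi\tag{13}$$
in mean square for the operator norm. Moreover, $\mathbb E\hat Y_v=\Pi$.

*Step 2: a nonzero signal.* For $a'\in\mathbf T_a$ and $b'\in\mathbf T_b$ put
$$G=(W_{a\to a'}\hat Y_{a'})^*\,W_{r_0}\,W_{b\to b'}\hat Y_{b'}.$$
Let $\mathcal A$ be the event that $G\ne0$ for some $a',b'$. If $a'$ is an $r_0$-child of $a$ and $b'=b$, then $G$ has mean $\Pi W_{r_0}^*W_{r_0}\Pi\ne0$. Hence $\Pr(\mathcal A)>0$.

Suppose the model is regular. We show that $\mathcal A$ holds almost surely when both trees are infinite. The range of $\Pi$ lies in finitely many of the invariant subspaces. So the span $\mathcal H_1$ of the ranges of all $W_u\Pi$ is finite-dimensional. It is invariant under all $W_r$ and contains the range of every $\hat Y_v$. There is a finite set of words $u$ such that $\max_u\|\Pi W_u^*\psi\|\ge c\|\psi\|$ for all $\psi\in\mathcal H_1$.

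Say that a tree with root $o$ *detects* $\psi$ if $\hat Y_v^*W_{o\to v}^*\psi\ne0$ for some vertex $v$. Each word of the finite set occurs below the root with positive probability. Since $\mathbb E\hat Y_v=\Pi$ and $\mathbb E\|\hat Y_v\|^2<\infty$, Cauchy–Schwarz shows that every nonzero $\psi\in\mathcal H_1$ is detected with probability at least a constant independent of $\psi$.

By injectivity, $W_{o\to v}^*\psi\neq0$ for every $v$. The subtrees of one generation thus give independent chances of detection, and generation sizes tend to infinity on survival. So an infinite tree detects $\psi$ almost surely. Applied to $\mathbf T_b$, this gives $b'$ with $\hat Y_{b'}\ne0$. Applied to $\mathbf T_a$ and a nonzero vector in the range of $W_{r_0}W_{b\to b'}\hat Y_{b'}$, it gives $G\ne0$.

In either case, $G$ is a Hilbert–Schmidt limit of nonnegative combinations of operators $W_z$. If $G\neq0$, then $\langle G,G\rangle_{\rm HS}>0$, so some word $z=z'r$ has $\langle G,W_z\rangle_{\rm HS}>0$.

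Fix $\delta>0$. Outside probability $\delta$, on $\mathcal A$ we can choose $a',b',z$ with depths and length at most a constant $n_0$. Let $I_a$ be the descendants of $a'$ with word in $\mathcal W^Rz'$. Let $I_b$ be the descendants of $b'$ with word in $\mathcal W^R$. Let $T$ be the forest of paths from $a$ to $I_a$ and from $b$ to $I_b$.

*Step 3: finding the forest in $\mathcal D$.* Given the embeddings, we can couple $\mathcal D\supseteq\mathcal D_1\cup\mathcal D_2$ with $\mathcal D_1,\mathcal D_2$ independent. In $\mathcal D_1$ all probabilities are multiplied by $1-\eta/3$. In $\mathcal D_2$ every triple has probability $\pi=\tau/N$, for a sufficiently small constant $\tau$. Thus $\mathcal D_2$ is also independent of the embeddings.

By Hoeffding's inequality, w.h.p. $N^{-1}\sum_vK_r(x_u,x_v)=1+o(1)$ for all $u$ and $r$. Explore $\mathcal D_1$ from $a$ and $b$ along all prefixes of words in $w\mathcal W^Rw'$ with $|w|,|w'|\le n_0$. At each vertex, reveal only its triples to entities not yet in the trees.

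While the trees have $o(N)$ vertices, the number of such triples with letter $r$ is a sum of independent indicators, each of mean $O(1/N)$, with total mean at least $d'_r$. By Le Cam's inequality it is within $O(1/N)$ of a Poisson variable in total variation, and we thin that variable to mean $d'_r$. Two of the revealed triples reach the same entity with probability $O(1/N)$. The relevant parts of $\mathbf T_a,\mathbf T_b$ have expected size $O(\Delta^R)=o(N)$. So w.h.p. they embed disjointly in $\mathcal D_1$, and hence so does $T$.

*Step 4: moment bounds.* Fix $T$. From now on $x$ and $\tilde x$ are independent samples from the posterior given $T\subseteq\mathcal D$. Under this law the two trees are independent Markov trees with transition kernels $K$. Write $\mathbb E_x$ for the expectation and $\|\cdot\|_n$ for the $L^n$ norm. With sums over $I_a\times I_b$, put
$$F=W_{r_0}(x_a,x_b),\qquad Q=\pi\sum_{i,j}W_r(x_i,x_j),\qquad Q_2=\pi\sum_{i,j}W_r(x_i,x_j)W_r(\tilde x_i,\tilde x_j).$$
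Define $\tilde F,\tilde Q$ from $\tilde x$, and let $\xi=\pi\lambda^{2R}\le\tau$. We claim that on $\mathcal A$, outside probability $O(\delta)$,
$$\mathbb E_x[FQ]\ge c_1\xi,\tag{14}$$
$$\|Q\|_n\le C_3n\xi,\qquad\|Q_2\|_n\le o(1)\,n\xi\qquad\text{for all }n\ge2,\tag{15}$$
$$\mathbb E_x[F\tilde FQ_2]+\pi^2|I_a||I_b|=o(\xi^2),\tag{16}$$
where $c_1$ and $C_3$ do not depend on $\tau$. The number of candidates $(a',b',z)$ is bounded in probability, so it suffices to treat each one separately.

For (14), appending $z'$ replaces $Y_{a'}^{(R)}$ by $d'_{z'}Y_{a'}^{(R)}W_{z'}$ plus an error of mean square $O(\Delta^R)$. By (13), $\mathbb E_x[FQ]/\xi$ converges in probability to $d'_{z'}\langle G,W_z\rangle_{\rm HS}>0$.

For (15) we use the inequality $\|\sum_kX_k\|_n^2\le(n-1)\sum_k\|X_k\|_n^2$ for martingale differences and $n\ge2$ (Rio 2009). For $u\in T$, let $Y_u$ be the sum of $W_{u\to i}$ over the leaves below $u$, and let $|Y_u|$ be its norm on $L^\infty$. Reveal the left tree from the top to expand $Q$ into martingale differences. Then expand each difference by revealing the right tree. The term indexed by $(u,v)$ is a signed sum of four conditional expectations of $\pi(Y_uW_rY_v^*)(x_u,x_v)$, so it is bounded by $C\pi|Y_u||Y_v|$. Applying the inequality twice gives
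$$\|Q\|_n\le Cn\pi\sqrt{V_aV_b},$$
where $V_a$ and $V_b$ are the sums of $|Y_u|^2$ over the two trees.

Suppose $u$ lies in the $k$-th of the $R$ blocks from $\mathcal W$. Then $|Y_u|\le C\sum_{u'}\|Y_{u'}\|$, summed over its descendants at the next block boundary. By Step 1, each $\|Y_{u'}\|$ has second moment $O(\lambda^{2(R-k)})$. The expected number of $k$-th blocks is $O(\Delta^k)$, and the size of a block has finite moments. The parts above the first block and below the last contribute like the terms $k=0$ and $k=R$. Hence
$$\mathbb EV_a+\mathbb EV_b\le C\sum_{k=0}^R\Delta^k\lambda^{2(R-k)}\le C\lambda^{2R}.$$
Markov's inequality gives the bound on $Q$.

The same argument applies to $Q_2$ and the Markov trees $(x,\tilde x)$, with $W_{u\to i}\otimes W_{u\to i}$ in place of $W_{u\to i}$. Each block now has norm at most $\varrho^{2-2\varepsilon}$. The number of leaves below $u'$ has second moment $O(\Delta^{2(R-k)})$. The last sum therefore becomes $\sum_k\Delta^k(\varrho^{1-2\varepsilon}\lambda)^{2(R-k)}=o(\lambda^{2R})$. This proves (15).

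For (16), $|I_a|$ and $|I_b|$ are $O(\Delta^R)$ in probability, and
$$\mathbb E_x[F\tilde FQ_2]=\pi\sum_{i,j}\big(\mathbb E_x[FW_r(x_i,x_j)]\big)^2\le C\pi|I_a||I_b|\varrho^{4R(1-\varepsilon)}.$$
This is $o(\xi^2)$ by (12). The second term of (16) is $o(\xi^2)$ because $\Delta<\lambda^2$.

*Step 5: joining the trees.* Let $J$ be the set of triples of $\mathcal D_2$ that lead from $I_a$ to $I_b$ with letter $r$. Then $\mathrm{ev}(T\cup J)=A_J/Z_J$, where
$$A_J=\mathbb E_x\Big[F\prod_JK_r\Big],\qquad Z_J=\mathbb E_x\Big[\prod_JK_r\Big].$$
Averaging over $J$ replaces the product by $\prod_{i,j}(1+\pi W_r(x_i,x_j))$. By (16), this is $e^Q(1+o(\xi^2))$ uniformly in $x$.

By (15), $\mathbb E_x|Q|^n/n!\le(eC_3\xi)^n$ for $n\ge2$. Since $\mathbb E_xF=0$, for a sufficiently small $\tau$ we obtain
$$\mathbb E_JA_J=\mathbb E_x[FQ]+O(\xi^2)\ge c_1\xi/2,\qquad\mathbb E_JZ_J\le2.$$
The same computation with two samples gives
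$$\operatorname{Var}_JA_J=\mathbb E_x\big[F\tilde Fe^{Q+\tilde Q}(e^{Q_2}-1)\big]+o(\xi^2).$$
The expectation differs from $\mathbb E_x[F\tilde FQ_2]$ by at most
$$C\|e^{Q+\tilde Q}-1\|_2\|e^{Q_2}-1\|_2+C\|e^{Q_2}-1-Q_2\|_1=o(\xi^2).$$
So the variance is $o(\xi^2)$. By Chebyshev's and Markov's inequalities, $A_J\ge c_1\xi/4$ and $Z_J\le2/\delta$ with probability at least $1-\delta-o(1)$.

Let $\mathcal S$ consist of $J$ and the tree paths to its endpoints. This only removes pendant edges, so $\mathrm{ev}(\mathcal S)\ge c_1\delta\xi/8$. By (12), this gives the required evidence. Also $|J|=O(N^{\kappa'})$ in probability, so w.h.p. $|\mathcal S|\le C|J|\log N\le N^\kappa$.

The construction succeeds with probability at least $\Pr(\mathcal A)-O(\delta)-o(1)$, which proves the first assertion. Let $s_d$ be the survival probability of a $\mathrm{Poisson}(d)$ branching process. In a regular model, $\Pr(\mathcal A)\ge s_{(1-\eta)d}^2$. The exploration in Step 3, without thinning, shows that neighborhoods of $a$ and $b$ of any fixed depth converge to independent $\mathrm{Poisson}(d)$ trees. So $a$ and $b$ are connected with probability at most $s_d^2+o(1)$. Success implies connectivity, and taking $\eta$ and $\delta$ small proves the second assertion. ∎

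### A.3 Proof of Theorem 3

For the Ising model with edge factors $1+\rho x_ux_v$, we use three standard facts about its random-cluster measure (Grimmett 2006). The correlation of two spins is their connection probability. The measure dominates independent percolation with parameter $\rho$. Connection probabilities do not decrease when vertices are wired together.

**Lemma 7.** *Consider this Ising model on a $\mathrm{Poisson}(d)$ tree with $d\rho>1$. Pin each vertex at depth $n$ to $+1$ independently with a fixed probability $\pi_0>0$, and let $m_n$ be the mean root spin. Let $m_n^+$ be the mean root spin when all vertices at depth $n$ are pinned. Then $m_n^+-m_n\to0$ in probability.*

*Proof.* Let $\tanh k_v\le\tanh h_v$ be the mean spins of $v$ within its own subtree under the two pinnings. Both fields satisfy the recursion $h_v=\sum_uF(h_u)$ over children $u$, where $F(h)=\operatorname{artanh}(\rho\tanh h)$. This function is increasing, bounded, and strictly concave on $[0,\infty)$.

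For vertices at depth less than $n$ with $h_v>0$, put $e_v=1-k_v/h_v$. This is a weighted average of $1-F(k_u)/F(h_u)$ over children with $h_u>0$. For a child at depth less than $n$, concavity bounds this term by $e_u$.

If $k_u\ge\zeta>0$, the bound improves to $(1-c_\zeta)e_u$. Indeed, the ratio of the term to $e_u$ is at most
$$\frac{F(h)-F(\zeta)}{h-\zeta}\cdot\frac h{F(h)}\qquad\text{at }h=h_u.$$
This expression extends continuously to $[\zeta,\infty]$ and is less than one throughout.

Call $u$ *strong* if $F(k_u)\ge\zeta$. The parent of a strong vertex has $k\ge\zeta$. By domination, $\tanh k_u$ is at least the probability that $\rho$-percolation joins $u$ to a pinned vertex. An infinite cluster contains a pinned vertex with probability tending to one as the height of $u$ grows. The percolation probability is almost surely positive on an infinite tree, because $d\rho>1$ (Lyons 1990).

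Hence, for small $\zeta$ and large height, $u$ is strong with probability at least some $s'$ as close to $s_d$ as we wish. Since $de^{-ds_d}=d(1-s_d)<1$, we may assume $de^{-ds'}<1$.

Let $\ell=\lfloor n/2\rfloor$ and fix $B$. Consider paths of length $\ell$ from the root on which at most $B$ of the first $\ell$ vertices have a strong child off the path. Their expected number is at most $d^\ell\ell^Be^{-ds'(\ell-B)}\to0$. So w.h.p. either $h=0$ at the root or $e\le(1-c_\zeta)^{B-1}$ there. Concavity of $\tanh$ gives $m_n^+-m_n\le e$ at the root, and $B$ is arbitrary. ∎

**Proof of Theorem 3.** In Example 3, the probability that a pair of entities carries no triple does not depend on the embeddings. The underlying simple graph is therefore an Erdős–Rényi graph of mean degree $d+o(1)$, independent of the embeddings.

*Construction.* For a small $\varepsilon'>0$ let $R=\lceil(1+\varepsilon')\log N/(2\log(d\rho))\rceil$. Grow disjoint breadth-first trees from $a$ and $b$, level by level, to depth $R$. Since $\log d/\log(d\rho)=1+\theta<2$, they have $o(N)$ vertices w.h.p.

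Give likes the sign $+$ and dislikes the sign $-$. Each triple between depth-$R$ vertices of different trees completes a path from $a$ to $b$. Let $\mathcal S_\pm$ be the union of those paths whose product of signs is $\pm$. The expected number of paths is $O(d^{2R}/N)=O(N^{\theta+\varepsilon'(1+\theta)})$, which gives the size bound for small $\varepsilon'$.

*The prediction.* Fix a large depth $n$. W.h.p. the depth-$n$ neighborhoods of $a$ and $b$ are disjoint trees, and they converge to independent $\mathrm{Poisson}(d)$ trees. The posterior given $\mathcal D$ is an Ising model whose edge parameters on these trees are $\pm\rho+O(1/N)$. Conditioning on the spins at depth $n$ gives
$$|f(\mathcal D)|\le\rho\,m_n^+(a)\,m_n^+(b)+o(1).\tag{17}$$

*The evidence.* Add the rest of both search trees to $\mathcal S_\pm$, which does not change its evidence. After suitable sign changes of the spins, all edge factors become $1+\rho x_ux_v$. Then $\pm\mathrm{ev}(\mathcal S_\pm)/\rho$ is the random-cluster probability that $a$ and $b$ are connected.

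Perform independent $\rho$-percolation outside the two depth-$n$ trees. Only $o(N)$ entities are explored. So for any fixed $\eta>0$, w.h.p. the clusters below the depth-$n$ vertices contain independent branching processes with mean at least $(1-\eta)d\rho$ and bounded variance, stopped at depth $R$. For small $\eta$, the Paley–Zygmund inequality shows that each process has at least $N^{1/2+\varepsilon'/4}$ vertices at depth $R$ with probability at least some $\pi_0>0$. The constant $\pi_0$ does not depend on $n$. Call a depth-$n$ vertex pinned when this happens.

No pair of depth-$R$ vertices was examined while the trees were grown. Given the true embeddings, each such pair across the two trees independently carries an open triple of the required sign with probability at least $c/N$. So w.h.p. every pinned vertex on the left is connected to every pinned vertex on the right.

Condition the random-cluster measure on the edges outside the depth-$n$ trees. By domination, we can couple these edges with the percolation so that they contain all the connections just found. Wiring the pinned vertices together gives connection probability $m_n(a)m_n(b)$. Hence the random-cluster probability that $a$ and $b$ are connected is at least the average of $m_n(a)m_n(b)$ over the percolation, up to an error that vanishes in probability.

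By Lemma 7, $m_n^+(a)m_n^+(b)-m_n(a)m_n(b)$ tends to zero in mean as $N\to\infty$ and then $n\to\infty$. With (17), this proves that w.h.p. $\pm\mathrm{ev}(\mathcal S_\pm)\ge|f(\mathcal D)|-\delta$.

Finally, $\theta=1/(q-1)$. If $|f(\mathcal D)|>2\delta$, a $\delta$-sufficient explanation has $|\mathrm{ev}|>\delta$, so Theorem 1 gives the lower bound on its size. ∎
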